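# SHAPE-INDEPENDENT NUMERICAL RANGE AND SPECTRUM OF THE STATIC VOLUME INTEGRAL OPERATOR FOR ANISOTROPIC MEDIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume singular integral equation of electromagnetic scattering is considered for all 3D bodies whose measurable permittivity tensor takes values in a given compact set $K$ of complex matrices containing the identity. An explicit convex set $\Omega(K)$, computable by semidefinite programming, is introduced. For every $K$, the closure of the union of the numerical ranges of the static operators on potential fields is proved to equal $\Omega(K)$. If the materials are all lossless, or all reciprocal, or $K$ is invariant under rotations, then the union of the static spectra also equals $\Omega(K)$, and a single body has $\Omega(K)$ as its essential spectrum at every frequency. For these three classes, the exact worst-case convergence factor of Chebyshev iteration in the static limit is found, together with a criterion for the equation to be Fredholm for all bodies. An example shows that the statement about spectra fails for general $K$.

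**1. Introduction.** The parameters of a stationary iteration method are chosen in advance, from a domain known to contain the spectrum of the operator. For the volume singular integral equation (VSIE) of low-frequency scattering, Samokhin, Shestopalov, and Kobayashi [13] obtained such domains from the permittivity values alone. The static spectrum of an isotropic body lies in the convex envelope of these values. For an anisotropic body they give a rectangle, and they point out that this information is less precise.

We ask what the smallest domain is: which points of the complex plane can be reached by arranging given anisotropic materials in all possible ways? The answer decides whether one set of iteration parameters can serve all bodies made of these materials, and which set is the best.

Let us recall what is known. For a Hölder-continuous tensor $\varepsilon$, the essential spectrum consists of the numbers $n\cdot\varepsilon(x)n$ with real unit vectors $n$ [2]. For continuous real symmetric tensors, the spectrum of the related Laplacian-preconditioned operator is the interval spanned by the eigenvalues of the tensor [7, 12]. For complex tensors, solvability is usually established under the ellipticity condition $\operatorname{Re}(e^{i\theta}\varepsilon)\ge c>0$; see [3]. Milton [11] derived geometry-independent outer bounds on spectra by the translation method of the theory of composites [10], in which a null Lagrangian or a quasiconvex form is added to the energy. Sharpness is known in particular cases. These include isotropic materials, where laminates suffice, a uniformly magnetized ferrite [5, 15], and a planar inequality with a two-valued coefficient [1].

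Our enclosure $\Omega(K)$ is an instance of the translation method. The new results are the converse statements, which to our knowledge have not been available for general sets of tensors. We prove that in three dimensions the simplest translations give the *exact* numerical range, whatever the materials. We then prove that the spectra *fill* $\Omega(K)$ for lossless media (including gyrotropic ones), for reciprocal media (including lossy ones), and for arbitrary materials that may be freely rotated. In the last two cases the ellipticity condition turns out to be necessary for the Fredholm property to hold for all bodies. In the first case a weaker condition is necessary and sufficient.

Section 2 contains the statement of the problem, and Section 3 the enclosure. The numerical range is found in Section 4 and the spectrum in Section 5. In Section 6 the results are applied to stationary iterations. Section 7 gives explicit examples, including a lossy nonreciprocal material for which even the convex envelope of all static spectra is smaller than $\Omega(K)$. Section 8 summarizes the results and their limits.

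**2. Statement of the problem.** For $a,b\in\mathbb C^3$ we write $a\cdot b=\sum a_jb_j$ and $(a,b)=a\cdot\bar b$. For a matrix $T$ we put $\operatorname{Re}T=(T+T^*)/2$ and $\operatorname{Im}T=(T-T^*)/2i$. The symbols $W$, $\sigma$, and $\sigma_e$ denote the numerical range, the spectrum, and the essential spectrum, that is, the set of non-Fredholm points.

Let $Q$ be the open unit ball of $\mathbb R^3$; any bounded scatterer fits into it after scaling. Throughout, $K$ is a compact set of complex $3\times3$ matrices containing the identity $I$, which represents the surrounding medium.

DEFINITION. *A $K$-body is a measurable function $\varepsilon:\mathbb R^3\to K$ equal to $I$ outside $Q$.*

For a wavenumber $k\ge0$, the VSIE operator acts in $\mathbf L_2(Q)$ by

(2.1) $$\hat A_\varepsilon(k)E=E-(k^2+\operatorname{grad}\operatorname{div})\int_Q(\varepsilon(y)-I)E(y)\frac{e^{ik|x-y|}}{4\pi|x-y|}\,dy .$$

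The kernel of $\hat A_\varepsilon(k)-\hat A_\varepsilon(0)$ is bounded by a constant times $k^2/|x-y|$. Hence this difference is compact, and

(2.2) $$\|\hat A_\varepsilon(k)-\hat A_\varepsilon(0)\|\le Ck^2,$$

where $C$ depends only on $K$.

Let $\mathcal E\subset\mathbf L_2(\mathbb R^3)$ be the space of potential fields, that is, the closure of $\nabla C_c^\infty(\mathbb R^3)$. The orthogonal projection $P$ onto $\mathcal E$ has the Fourier symbol $nn^T$, where $n$ is the direction of the wave vector. Define

$$\hat B_\varepsilon E=P(\varepsilon E),\qquad E\in\mathcal E .$$

Let $U:\mathcal E\to\mathbf L_2(Q)$ be the restriction, and define $V:\mathbf L_2(Q)\to\mathcal E$ by $VE=P((\varepsilon-I)E)$. Then $\hat A_\varepsilon(0)=I+UV$ and $\hat B_\varepsilon=I+VU$. In particular, $\hat A_\varepsilon(0)U=U\hat B_\varepsilon$, so $\hat B_\varepsilon$ is the static operator on potential fields. For $\lambda\ne1$ outside $\sigma(\hat B_\varepsilon)$,

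(2.3) $$(\hat A_\varepsilon(0)-\lambda)^{-1}=\frac1{1-\lambda}\left[I-U(\hat B_\varepsilon-\lambda)^{-1}V\right].$$

The same identity holds with the roles of the two operators exchanged, and also for inverses modulo compact operators. Finally, the range of $\hat A_\varepsilon(0)-I$ is orthogonal to all fields $\operatorname{curl}w$ with $w\in C_c^\infty(Q)^3$, so it has infinite codimension. We arrive at

LEMMA 2.1. *For $\lambda\neq1$, the operator $\hat A_\varepsilon(0)-\lambda$ is invertible (Fredholm) exactly when $\hat B_\varepsilon-\lambda$ is invertible (Fredholm). The set $\sigma_e(\hat A_\varepsilon(k))$ does not depend on $k$ and contains $1$.*

**3. An enclosure of the spectrum.** For $\xi,t\in\mathbb C^3$ put

$$s(\xi)=i\,\xi\times\bar\xi=2\operatorname{Re}\xi\times\operatorname{Im}\xi,\qquad M_t\xi=i\,t\times\xi .$$

We call the real vector $s(\xi)$ the *spin* of $\xi$. It vanishes exactly when $\xi$ is a complex multiple of a real vector. We have $(M_t\xi,\xi)=t\cdot s(\xi)$. For real $t$, the matrix $M_t$ is Hermitian with eigenvalues $0,\pm|t|$.

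DEFINITION. *The set $\Omega(K)$ consists of all finite sums*

(3.1) $$\sum_j(T_j\xi_j,\xi_j),\qquad T_j\in K,\quad \sum_j|\xi_j|^2=1,\quad\sum_js(\xi_j)=0 .$$

We also use this definition, and formula (3.2) below, for compact sets that do not contain $I$.

Let $\mathcal C\subset\mathbb C\times\mathbb R^3$ be the convex envelope of the compact set $\{((T\xi,\xi),s(\xi)):T\in K,\ |\xi|=1\}$. Then $\Omega(K)$ is the section of $\mathcal C$ by $s=0$. It is therefore compact and convex, and it contains all $n\cdot Tn$ with $T\in K$ and real unit $n$. Apply the minimax theorem to the function $\operatorname{Re}(e^{-i\theta}\lambda)+t\cdot s$ of $(\lambda,s)\in\mathcal C$ and $t\in\mathbb R^3$. This gives

(3.2) $$\max_{\lambda\in\Omega(K)}\operatorname{Re}(e^{-i\theta}\lambda)=\min_{t\in\mathbb R^3}\ \max_{T\in K}\ \lambda_{\max}\big(\operatorname{Re}(e^{-i\theta}T)+M_t\big).$$

The minimum is attained because the minimized function grows like $|t|$. For finite $K$, (3.2) is a semidefinite program. The rectangle of [13, Theorem 5.4] is obtained by taking $t=0$ and $\theta=0,\pm\pi/2,\pi$.

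For real test functions $u,v$ we have $\nabla u\times\nabla v=\operatorname{curl}(u\nabla v)$. By density, $\int s(E)\,dx=0$ for every $E\in\mathcal E$. If $\|E\|=1$, then $(\int(\varepsilon E,E)\,dx,\int s(E)\,dx)$ is an average of points of $\mathcal C$ with weight $|E|^2$. Thus $W(\hat B_\varepsilon)\subset\Omega(K)$.

If $d=\operatorname{dist}(\lambda,\Omega(K))>0$, it follows that $\hat B_\varepsilon-\lambda$ has an inverse of norm at most $1/d$. Since $1\in\Omega(K)$, formula (2.3) gives $\|(\hat A_\varepsilon(0)-\lambda)^{-1}\|\le d^{-1}+\|V\|d^{-2}$. Together with (2.2), this yields

THEOREM 3.1. *For every $K$-body, the sets $W(\hat B_\varepsilon)$, $\sigma(\hat A_\varepsilon(0))$, and $\sigma_e(\hat A_\varepsilon(k))$ lie in $\Omega(K)$. For $0\le k\le1$, the spectrum of $\hat A_\varepsilon(k)$ lies within distance $C'k$ of $\Omega(K)$, where $C'$ depends only on $K$.*

**4. Numerical range of the integral operator.** The enclosure used only one property of potential fields, namely, that their total spin is zero. We now show that nothing has been lost.

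A *test pair* is a field $(\nabla u,\operatorname{curl}w)$, where the complex scalar $u$ and vector $w$ are smooth and compactly supported in $Q$. The jumps that such fields can approximate across a plane form the cone

$$\Lambda=\{(cn,D):\ c\in\mathbb C,\ n\in\mathbb R^3,\ |n|=1,\ D\in\mathbb C^3,\ n\cdot D=0\}.$$

Note that $(0,D)\in\Lambda$ for every $D$, since some real unit vector is orthogonal to both $\operatorname{Re}D$ and $\operatorname{Im}D$.

DEFINITION. *A function $G:\mathbb C^3\times\mathbb C^3\to\mathbb R$ is admissible if $G(cz)=|c|^2G(z)$ for all $c\in\mathbb C$ and $G$ is convex on every real line whose direction belongs to $\Lambda$.*

An admissible function is nonnegative on $\Lambda$, because $0=2G(0)\le G(z)+G(-z)=2G(z)$ there.

The first lemma below is the standard relaxation construction (cf. [6]). The second is the main step. Other rigidity properties of homogeneous rank-one convex functions were found in [9] for degree one and in [8] for isotropic functions.

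LEMMA 4.1. *Let $F:\mathbb C^3\times\mathbb C^3\to\mathbb R$ be continuous, let $F(cz)=|c|^2F(z)$, and let $\int_QF(\varphi)\,dx\ge0$ for all test pairs $\varphi$. Then there is an admissible $G\le F$. If $F(RE,RD)=F(E,D)$ for all real orthogonal $R$, then $G$ can be chosen with the same property.*

LEMMA 4.2. *Let $G$ be admissible, $t\in\mathbb C^3$, and $s(\xi_1)+\dots+s(\xi_m)=0$. Then*

$$\sum_{j=1}^mG(\xi_j,M_t\xi_j)\ge0 .$$

*Proof of Lemma 4.1.* Put

$$G(z)=\inf_\varphi\frac1{|Q|}\int_QF(z+\varphi)\,dx\in[-\infty,\infty).$$

Then $G\le F$ and $G(0)=0$. The function $G$ inherits the homogeneity of $F$ and, when present, its orthogonal invariance.

Let $z_1-z_2=(cn,D)\in\Lambda$ and $z=\tau z_1+(1-\tau)z_2$, where $0<\tau<1$. Take a smooth $1$-periodic function $\psi$ with $|\psi'|\le1$ such that $\psi'=1-\tau$ and $\psi'=-\tau$ on intervals of lengths close to $\tau$ and $1-\tau$, respectively. Take a cutoff $\eta\in C_c^\infty(Q)$, $0\le\eta\le1$, equal to $1$ on a ball of almost full measure. Set

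$$u=\nu^{-1}\eta\,\psi(\nu n\cdot x)\,c,\qquad w=\nu^{-1}\eta\,\psi(\nu n\cdot x)\,D\times n .$$

For large $\nu$, the field $z+(\nabla u,\operatorname{curl}w)$ has a bound independent of $\psi$ and $\eta$. It equals $z_1$ and $z_2$ on disjoint open sets whose relative measures are as close as we wish to $\tau$ and $1-\tau$. Fill these sets, up to small measure, with finitely many disjoint balls, and add in the balls rescaled copies of arbitrary test pairs $\varphi_1$ and $\varphi_2$. Passing to the limit and taking infima over $\varphi_1,\varphi_2$, we get

$$G(z)\le\tau G(z_1)+(1-\tau)G(z_2).$$

If $G(z)=-\infty$, this inequality gives $G=-\infty$ on $z+\Lambda$. Every vector is a finite sum of elements of $\Lambda$, so we would obtain $G(0)=-\infty$. Hence $G$ is finite. ∎

*Proof of Lemma 4.2.* Put $g(\xi)=G(\xi,M_t\xi)$. If $s(\xi)=0$, then $(\xi,M_t\xi)\in\Lambda$. Thus $g$ is nonnegative at vectors of zero spin and convex along their directions. By induction, it suffices to find, for any $\xi_1,\xi_2$, a vector $\xi$ such that

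(4.1) $$s(\xi)=s(\xi_1)+s(\xi_2),\qquad g(\xi)\le g(\xi_1)+g(\xi_2).$$

If one of the two vectors has zero spin, take the other one. Otherwise, the vectors $\operatorname{Re}(c\xi_j)$, $c\in\mathbb C$, fill a plane in $\mathbb R^3$ for each $j$. Two planes through the origin of $\mathbb R^3$ have a common vector $a\ne0$. Therefore

$$c_j\xi_j=a+ib_j,\qquad c_j\ne0,\quad b_j\in\mathbb R^3,\quad j=1,2 .$$

Put

(4.2) $$p_j=|c_j|^{-2},\qquad p=p_1+p_2,\qquad b=\frac{p_1b_1+p_2b_2}{p},\qquad\xi=\sqrt p\,(a+ib).$$

Then $s(\xi)=2a\times(p_1b_1+p_2b_2)=s(\xi_1)+s(\xi_2)$. The direction $i(b_1-b_2)$ has zero spin, so

$$g(\xi)=p\,g(a+ib)\le p_1g(a+ib_1)+p_2g(a+ib_2)=g(\xi_1)+g(\xi_2).$$

This proves (4.1). ∎

Let $\mathcal W$ be the set of numbers $\int(\varepsilon\nabla u,\nabla u)\,dx$, where $\varepsilon$ is a $K$-body, $u\in C_c^\infty(Q)$, and $\|\nabla u\|=1$. This set is convex: two bodies with their potentials can be shrunk into disjoint balls in $Q$, and the potentials can then be given any amplitudes.

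Suppose that a sum (3.1) lies outside $\overline{\mathcal W}$. Choose real $\theta,\gamma$ so that $\operatorname{Re}(e^{-i\theta}\lambda)$ is at most $\gamma$ on $\mathcal W$ and exceeds $\gamma$ at this sum. Put

$$F(E,D)=\gamma|E|^2-\max_{T\in K}\operatorname{Re}\,e^{-i\theta}(TE,E).$$

For a smooth field, the maximum is approached uniformly by piecewise constant $K$-bodies. Hence $F$ satisfies the assumptions of Lemma 4.1. Lemma 4.2 with $t=0$ now gives the contradiction

$$0\le\sum_jG(\xi_j,0)\le\sum_jF(\xi_j,0)<0 .$$

Thus $\overline{\mathcal W}=\Omega(K)$, and we have established

THEOREM 4.1. *For every compact set $K\ni I$, the closure of the union of $W(\hat B_\varepsilon)$ over all $K$-bodies equals $\Omega(K)$.*

**5. Spectrum of the integral operator.** Theorem 4.1 alone does not place interior points of $\Omega(K)$ in the spectrum, and for nonselfadjoint operators it does not place boundary points there either. For this we must also use the second member of a test pair.

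DEFINITION. *A number $\lambda$ is resonant if for every $\delta>0$ there are a $K$-body $\varepsilon$ and a test pair $(E,D)$ such that*

(5.1) $$\|(\varepsilon-\lambda)E-D\|<\delta\|E\| .$$

The number $1$ is resonant, as one sees by taking $\varepsilon=I$ and $D=0$.

Choose a countable dense set of resonant numbers. For each of them and each $\delta=1,\frac12,\frac13,\dots$, take a body and a pair satisfying (5.1). Add bodies realizing a countable dense subset of $\mathcal W$. Shrink all these bodies into disjoint balls inside $\{|x|<\frac12\}$, and put $\varepsilon=I$ elsewhere. Denote the result by $\varepsilon_*$.

Inequality (5.1) is invariant under scaling, and $PD=0$. So each chosen $\lambda$ has an orthonormal sequence $E_m\in\mathcal E$ with $(\hat B_{\varepsilon_*}-\lambda)E_m\to0$. Since the essential spectrum is closed, Lemma 2.1 gives

LEMMA 5.1. *The closure of $W(\hat B_{\varepsilon_*})$ is $\Omega(K)$. All resonant numbers belong to $\sigma_e(\hat A_{\varepsilon_*}(k))$ for every $k\ge0$; in particular, they lie in $\Omega(K)$.*

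Now let $\lambda$ be nonresonant. Piecewise constant approximation shows that, for some $\delta>0$, the function

(5.2) $$F(E,D)=\min_{T\in K}|(T-\lambda)E-D|^2-\delta^2|E|^2$$

satisfies the assumptions of Lemma 4.1. Let $G\le F$ be the resulting admissible function, and put $\mathcal N=\{z:G(z)<0\}$. The set $\mathcal N$ is invariant under multiplication by nonzero complex numbers and does not meet $\Lambda$. If two of its points differ by an element of $\Lambda$, it contains the segment between them.

Let $\mathcal S$ be the set of matrices $S$ such that $(E,SE)\in\mathcal N$ for all $E\neq0$. By (5.2), it contains $T-\lambda I$ for every $T\in K$. Since $\mathcal N\cap\Lambda=\emptyset$,

(5.3) $$n\cdot Sn\ne0\qquad\text{for }S\in\mathcal S\text{ and real }n\ne0 .$$

LEMMA 5.2. *Any $S_0,S_1\in\mathcal S$ can be joined by a continuous path in $\mathcal S$. If both are Hermitian, or both are symmetric, the path can be chosen in the same class.*

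*Proof.* We use the effective tensors of a laminate [10]. Fix a real unit vector $n$. For $E_0\in\mathbb C^3$ put

$$E_1=E_0+\frac{n\cdot(S_0-S_1)E_0}{n\cdot S_1n}\,n,\qquad z_j=(E_j,S_jE_j),\quad j=0,1 .$$

Then $z_1-z_0$ belongs to the subspace $\Lambda_n=\{(cn,D):n\cdot D=0\}\subset\Lambda$. If $E_0\ne0$, then $E_1\neq0$, since otherwise $z_0\in\mathcal N\cap\Lambda$. Hence

$$z_\tau=(1-\tau)z_0+\tau z_1=(E_\tau,D_\tau)\in\mathcal N,\qquad0\le\tau\le1 .$$

In particular, $E_\tau\ne0$, because $(0,D)\in\Lambda$ for all $D$. The linear map $E_0\mapsto E_\tau$ is therefore invertible, and $D_\tau=S_\tau E_\tau$ defines a continuous path in $\mathcal S$.

A matrix is Hermitian exactly when the form $\omega(z,z')=(D,E')-(E,D')$ vanishes on its graph. This form vanishes on $\Lambda_n\times\Lambda_n$, so $\omega(z_\tau,z'_\tau)$ is affine in $\tau$. If it is zero at both ends, it is zero throughout. For symmetric matrices use the form $D\cdot E'-E\cdot D'$. ∎

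For $z=(E,D)$ write $q(z)=(D,E)$. The next lemma serves the case of freely rotated materials. Its proof uses a closed loop of laminations through auxiliary states, an idea familiar from the four-matrix example in [14].

LEMMA 5.3. *Let $G$ be admissible and let $G(RE,RD)=G(E,D)$ for all real orthogonal $R$. Then $q(z_1)+q(z_2)\ne0$ whenever $G(z_1)<0$ and $G(z_2)<0$.*

*Proof.* Suppose the contrary. Replacing $G$ by $G(E,e^{i\theta}D)$ with a suitable $\theta$, we may assume that $q(z_1)=-q(z_2)$ is real.

Step A. *Reduction to a plane.* Let $z=(E,D)$ be one of the two points. Choose a real unit vector $n$ with $n\cdot D=0$. The mirror image of $z$ in the plane $n^\perp$ differs from $z$ by a multiple of $(n,0)\in\Lambda$. Their midpoint has $G<0$ and the same $q$, and both of its vectors are orthogonal to $n$. After a rotation we may thus assume $E_3=D_3=0$.

We may also assume $E\cdot D\ne0$. Indeed, if $E\cdot D=0$, then $E$ is not a multiple of a real vector, because $z\notin\Lambda$. So $E$ and $\bar E$ are linearly independent, and a small change of $D$ in the plane alters $E\cdot D$ without altering $q$. The inequality $G<0$ persists, since $G$ is finite and convex, hence continuous, in $D$.

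Step B. *An addition rule.* Identify a planar pair $(E,D)$ with the $2\times2$ matrix $Z=(X,Y)$ whose columns are

$$X=(E_1,D_2)^T,\qquad Y=(E_2,-D_1)^T .$$

Then $\det Z=-E\cdot D$. For $v\in\mathbb R^2$ and $v^\perp=(-v_2,v_1)$, we have $Zv=(E\cdot v,D\cdot v^\perp)^T$. Consequently, $G(ZR)=G(Z)$ for $R\in SO(2)$, and $Z\in\Lambda$ whenever $Z$ annihilates a nonzero real vector. Define

$$J(Z)=i(XY^*-YX^*)=Z\Theta Z^*=\begin{pmatrix}s_3(E)&-i\bar q\\ iq&s_3(D)\end{pmatrix},\qquad\Theta=\begin{pmatrix}0&i\\-i&0\end{pmatrix}.$$

We have $J(cZR)=|c|^2J(Z)$ and $\det J(Z)=-|\det Z|^2$. By the law of inertia, every Hermitian $2\times2$ matrix with negative determinant has the form $J(Z)$. If $J(Z)=0$, then $X$ and $Y$ are linearly dependent over $\mathbb R$, so $Z\in\Lambda$.

With a Hermitian matrix $J$ having diagonal entries $\alpha,\beta$ and lower left entry $iq$, associate the function

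$$f_J(\zeta)=\beta+\alpha|\zeta|^2-2\operatorname{Im}(\bar q\zeta),\qquad\zeta\in\mathbb C .$$

It depends on $J$ linearly over $\mathbb R$. If $\det J<0$, then $f_J(\zeta)=(\det J)\,X_0^*J^{-1}X_0$ with $X_0=(1,\zeta)^T$, and the zeros of $f_J$ form a circle or a line.

We claim that if $Z_1,Z_2$ are invertible and $f_{J(Z_1)},f_{J(Z_2)}$ have a common zero $\zeta$, then some $Z$ satisfies

(5.4) $$J(Z)=J(Z_1)+J(Z_2),\qquad G(Z)\le G(Z_1)+G(Z_2).$$

Indeed, $v_j=Z_j^{-1}X_0$ satisfies $v_j^*\Theta v_j=0$, so it is a nonzero complex multiple of a real vector. Therefore $c_jZ_jR_j=(X_0,Y_j)$ for some $c_j\ne0$ and $R_j\in SO(2)$. These two matrices differ by an element of $\Lambda$, and $J(X_0,Y)$ is linear in $Y$ over $\mathbb R$. With $p_j$ and $p$ as in (4.2), the matrix

$$Z=\sqrt p\,\big(X_0,(p_1Y_1+p_2Y_2)/p\big)$$

satisfies (5.4).

Step C. *A closed loop.* For $\det J<0$ put $h(J)=\inf\{G(Z):J(Z)=J\}$. This number is finite. To see this, fix $Z'$ with $J(Z')=-J$. Whenever $J(Z)=J$, rule (5.4) applied to $Z,Z'$ produces an element of $\Lambda$. Hence $G(Z)\ge-G(Z')$.

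Let $z_3,z_4$ be the images of $z_1,z_2$ under the reflection $x_2\mapsto-x_2$, and put $J_j=J(z_j)$. The reflection preserves $G$ and $q$ and reverses the signs of the diagonal entries of $J$. Thus $J_1+J_2+J_3+J_4=0$.

Let $J_0$ be the matrix with $\alpha=\beta=0$ and $q=i$, so that $f_{J_0}(x+iy)=2x$. For large $\nu$, the matrices

$$L_j=\nu J_0+J_1+\dots+J_j,\qquad j=0,\dots,4,$$

have negative determinants, and $L_4=L_0$. For $j\ge1$,

$$f_{J_j}(x+iy)=\beta_j+\alpha_j(x^2+y^2)-2q_jy,$$

where $q_j$ is real and $q_j^2>\alpha_j\beta_j$. At $x=0$ this polynomial has a simple real root in $y$. By the implicit function theorem, the system

$$f_{J_j}=0,\qquad 2x+\nu^{-1}(f_{J_1}+\dots+f_{J_{j-1}})=0$$

has a solution for all large $\nu$. In other words, $f_{J_j}$ and $f_{L_{j-1}}$ have a common zero. Rule (5.4) now gives

$$h(L_j)\le h(L_{j-1})+G(z_j)<h(L_{j-1}),\qquad j=1,\dots,4,$$

which contradicts $L_4=L_0$. ∎

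We can now state the main result.

THEOREM 5.1. *Let the compact set $K\ni I$ satisfy one of the following conditions:*

(a) *all $T\in K$ are Hermitian (lossless media);*

(b) *all $T\in K$ are complex symmetric (reciprocal media);*

(c) *$RTR^T\in K$ for all $T\in K$ and $R\in SO(3)$ (freely rotated materials).*

*Then*

$$\bigcup_\varepsilon\sigma(\hat A_\varepsilon(0))=\Omega(K)=\sigma_e(\hat A_{\varepsilon_*}(k))\qquad\text{for all }k\ge0,$$

*where the union is taken over all $K$-bodies. In cases* (b) *and* (c), *$\Omega(K)$ is the convex envelope of $\bigcup_{T\in K}W(T)$.*

*Proof.* For symmetric $T$ and real $a,b$ we have $(T(a+ib),a+ib)=a\cdot Ta+b\cdot Tb$. Hence, for any compact set of symmetric matrices, $\Omega$ is the convex envelope both of the numerical ranges and of the numbers $n\cdot Tn$ with real unit $n$. In case (c), given $T$ and a unit vector $\xi$, choose a rotation with $Rs(\xi)=-s(\xi)$. The two terms $(T,\xi/\sqrt2)$ and $(RTR^T,R\xi/\sqrt2)$ in (3.1) show that $(T\xi,\xi)\in\Omega(K)$. This proves the last assertion.

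By Theorem 3.1 and Lemma 5.1, it remains to prove that every $\lambda\in\Omega(K)$ is resonant. Suppose that some $\lambda\in\Omega(K)$ is not. Then $\lambda\ne1$, and we have $G$, $\mathcal N$, and $\mathcal S$ as above.

In cases (a) and (b), take $T_1,\dots,T_m\in K$ with $\lambda\in\Omega(\{T_1,\dots,T_m\})$. In case (a), $\lambda$ is real. By Lemma 5.2, join $(1-\lambda)I$ to each $T_j-\lambda I$ by a Hermitian or, respectively, symmetric path $S_j(\tau)$ in $\mathcal S$. By (3.1), the convex sets

$$\Omega_\tau=\Omega(\{S_1(\tau),\dots,S_m(\tau)\})$$

depend continuously on $\tau$ in the Hausdorff metric. We have $\Omega_0=\{1-\lambda\}$ and $0\in\Omega_1$. Let $\tau_*>0$ be the first value with $0\in\Omega_{\tau_*}$, and write $S_j=S_j(\tau_*)$.

*Case* (a). Let $\kappa$ be the sign of $1-\lambda$. By continuity, $\kappa\Omega_{\tau_*}\subset[0,\infty)$. By (3.2), there is a real $t$ with $\kappa S_j+M_t\ge0$ for all $j$. Write $0=\sum_l(S_{j_l}\xi_l,\xi_l)$ with nonzero vectors $\xi_l$ of zero total spin. Then

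$$\sum_l\big((\kappa S_{j_l}+M_t)\xi_l,\xi_l\big)=0,$$

so $S_{j_l}\xi_l=M_{-\kappa t}\xi_l$ for every $l$. Thus all the points $(\xi_l,M_{-\kappa t}\xi_l)$ lie in $\mathcal N$, contrary to Lemma 4.2.

*Case* (b). For $\tau<\tau_*$, the set $\Omega_\tau$ lies on one side of a line through the origin. Passing to the limit, we find $\theta$ such that $\operatorname{Im}(e^{i\theta}\Omega_{\tau_*})\subset[0,\infty)$. The real symmetric matrices $\operatorname{Im}(e^{i\theta}S_j)$ are then positive semidefinite.

Write $0=\sum_lp_l\,n_l\cdot S_{j_l}n_l$ with $p_l>0$ and real unit vectors $n_l$. Each $n_l$ lies in the kernel of $\operatorname{Im}(e^{i\theta}S_{j_l})$, so the vectors $d_l=e^{i\theta}S_{j_l}n_l$ are real. The numbers $n_l\cdot d_l$ are nonzero by (5.3), and their weighted sum is zero. We may therefore assume $n_1\cdot d_1>0>n_2\cdot d_2$.

The quadratic polynomial $(n_1+xn_2)\cdot(d_1+xd_2)$ has real roots $x_-<0<x_+$. For $z_l=(n_l,e^{-i\theta}d_l)\in\mathcal N$, this gives $z_1+x_\pm z_2\in\Lambda$. In particular, the points $z_1$ and $|x_-|z_2$ of $\mathcal N$ differ by an element of $\Lambda$, so the segment between them lies in $\mathcal N$. But this segment contains a positive multiple of $z_1+x_+z_2\in\Lambda$, which is impossible.

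*Case* (c). The function (5.2) is invariant under rotations and under $-I$. Hence Lemma 5.3 applies to $G$. Consider the set of numbers $(SE,E)$ with $S\in\mathcal S$ and $E\ne0$. It is invariant under positive scaling and, by Lemma 5.2, connected. By Lemma 5.3, it contains neither $0$ nor two opposite numbers. Its directions thus form an arc without antipodal points, so each of its finite subsets lies in an open half-plane bounded by a line through $0$. However, $\lambda\in\Omega(K)$ gives $\sum_j((T_j-\lambda I)\xi_j,\xi_j)=0$ with $T_j\in K$ and nonzero $\xi_j$. This contradiction completes the proof. ∎

**6. Stationary iterations.** One cycle of the generalized Chebyshev iteration of [13], with parameters $\tau_1,\dots,\tau_m$, multiplies the error by $p(\hat A_\varepsilon(k))$, where $p(\lambda)=\prod_j(1-\tau_j\lambda)$. Simple iteration is the case $m=1$. The convergence factor of a cycle is the spectral radius $\rho$ of this operator.

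The spectral mapping theorem turns Theorems 3.1 and 5.1 into bounds on $\rho$. Moreover, every bounded operator $\hat B$ in a Hilbert space satisfies $\|p(\hat B)\|\le(1+\sqrt2)\sup_{W(\hat B)}|p|$ [4]. We obtain

THEOREM 6.1. *For every $K$-body and every polynomial $p$,*

$$\rho\big(p(\hat A_\varepsilon(0))\big)\le\max_{\Omega(K)}|p|,\qquad\|p(\hat B_\varepsilon)\|\le(1+\sqrt2)\max_{\Omega(K)}|p| .$$

*Under any of conditions* (a)–(c), *the first inequality is an equality for $\varepsilon_*$ and all $p$.*

For these three classes, the minimax problem of [13] posed on $\Omega(K)$ therefore gives exactly the best shape-independent parameters in the static limit. The next theorem tells when convergent parameters exist. It covers one more class:

(d) *every $T\in K$ is either Hermitian or has positive definite $\operatorname{Im}T$.*

THEOREM 6.2. *Under any of conditions* (a)–(d), *the following statements are equivalent:*

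(i) *$\hat A_\varepsilon(k)$ is a Fredholm operator for every $K$-body and every $k\ge0$;*

(ii) *there are $\mu\neq0$, $\rho_0<1$, and $k_0>0$ such that $\rho(I-\mu^{-1}\hat A_\varepsilon(k))\le\rho_0$ for all $K$-bodies and $0\le k\le k_0$;*

(iii) *$0\notin\Omega(K)$.*

*In cases* (b) *and* (c), *they hold exactly when, for some $\theta$, $\operatorname{Re}(e^{i\theta}T)>0$ for all $T\in K$. In cases* (a) *and* (d), *they hold exactly when there is $t\in\mathbb R^3$ such that*

(6.1) $$T+M_t>0\qquad\text{for all Hermitian }T\in K .$$

*Proof.* A compact convex set that avoids $0$ lies in a disk $|\lambda-\mu|\le\rho_1|\mu|$ with $\rho_1<1$. So (iii) implies (ii) by Theorem 3.1. If (ii) holds, then $\hat A_\varepsilon(0)$ is invertible, and (i) follows from Lemma 2.1. In cases (a)–(c), (i) implies (iii) by Theorem 5.1.

In case (d), let $K_0\ni I$ be the compact set of Hermitian members of $K$. A sum (3.1) is real only if the vectors attached to the other members vanish. Thus $0\in\Omega(K)$ exactly when $0\in\Omega(K_0)$. Theorem 5.1 for $K_0$ shows again that (i) implies (iii).

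The criterion in cases (b) and (c) follows by separating $0$ from the convex envelope of the numerical ranges. Finally, $\Omega(K_0)$ is a real interval containing $1$. By (3.2), its left endpoint is $\max_t\min_{T\in K_0}\lambda_{\min}(T+M_t)$, which gives (6.1). ∎

**7. Examples.** We compute $\Omega(K)$ for two families of gyrotropic media, and then show that Theorem 5.1 needs some hypothesis on $K$.

*Gyration in several directions.* Let $K=\{I+M_g:g\in\Gamma\}$, where $\Gamma\subset\mathbb R^3$ is compact and contains $0$. Since $\lambda_{\max}(M_g+M_t)=|g+t|$, formula (3.2) gives

$$\Omega(K)=[1-r,\,1+r],$$

where $r$ is the radius of the smallest ball containing $\Gamma$. The VSIE is Fredholm for all $K$-bodies exactly when $r<1$.

For instance, let $\Gamma$ be the vertex set of a regular tetrahedron with edge $1.7$. Then $r=1.7\sqrt{3/8}>1$, while a face has radius $1.7/\sqrt3<1$. Every body made of the background and any two of the three gyrotropic materials has an invertible static operator. Yet some body made of all three is not Fredholm at any frequency.

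The interval $[1-r,1+r]$ is also approached by smooth bodies. Mollifications of $\varepsilon_*$ take values in the convex envelope of $K$, which has the same $\Omega$. Their selfadjoint operators $\hat B_\varepsilon$ converge strongly to $\hat B_{\varepsilon_*}$, so their spectra converge to the whole interval in the Hausdorff metric. For smooth $g(x)$ we have $(\hat B_\varepsilon-I)\nabla u=iP(u\operatorname{curl}g)$, and this operator is compact by the Rellich theorem. The approximating points other than $1$ are thus isolated eigenvalues, and the essential spectrum is just $\{1\}$. For smooth isotropic bodies, in contrast, the static spectrum stays in the convex envelope of the essential spectrum [13].

*A common axis of magnetization.* Put $e_\pm=(1,\pm i,0)/\sqrt2$. Suppose that every $T\in K$ has eigenvectors $e_+,e_-,e_3$, with complex eigenvalues $T^+,T^-,T^z$. A cold magnetized plasma with collisions has this form.

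PROPOSITION 7.1. *For such $K$, the set $\Omega(K)$ is the convex envelope of the numbers $T^z$ and $(T^++\tilde T^-)/2$ with $T,\tilde T\in K$. All these numbers are resonant, so $\Omega(K)$ is the convex envelope of $\sigma(\hat A_{\varepsilon_*}(0))$.*

*Proof.* In (3.1), let $p_j^\pm=|(\xi_j,e_\pm)|^2$. Since $s_3(\xi_j)=p_j^+-p_j^-$, we have $\sum p_j^+=\sum p_j^-=p$. If $p>0$, then

$$\sum_j(p_j^+T_j^++p_j^-T_j^-)=\sum_{j,l}\frac{2p_j^+p_l^-}{p}\cdot\frac{T_j^++T_l^-}{2},$$

and the weights on the right add up to $2p$. The terms with $T_j^z$ have total weight $1-2p$. So $\Omega(K)$ lies in the stated envelope.

If $\lambda=T^z$ were nonresonant, then $(e_3,0)$ would belong to $\mathcal N\cap\Lambda$. For $\lambda=(T^++\tilde T^-)/2$, put $t=(T^+-\lambda)e_3$. Then $(T-\lambda)e_+=M_te_+$ and $(\tilde T-\lambda)e_-=M_te_-$. The spins of $e_\pm$ cancel, so Lemma 4.2 shows that $\lambda$ is resonant. Lemma 5.1 completes the proof. ∎

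For a homogeneous body, $K=\{I,T\}$, the domain is the convex envelope of five numbers:

$$1,\qquad T^z,\qquad\frac{T^++T^-}2,\qquad\frac{1+T^+}2,\qquad\frac{1+T^-}2 .$$

The last two correspond to the surface-wave resonances known for ferrites [5, 15]. Take $T^+=4.5$, $T^-=-0.5$, and $T^z=2$. The enclosure of [13] is $[-0.5,4.5]$, which contains the origin and supplies no convergent parameter. The exact domain is $[1/4,11/4]$. Static simple iteration with $\mu=3/2$ converges for every shape with factor at most $5/6$, and no other parameter guarantees a smaller factor.

*A lossy nonreciprocal material of fixed orientation.* Let $K=\{I,T\}$, where

$$T=\begin{pmatrix}1&3i&0\\-3i&4&0\\0&0&1\end{pmatrix}+9iI .$$

PROPOSITION 7.2. *For this $K$ we have $5i\in\Omega(K)$, but the static spectra of all $K$-bodies lie in one half-plane $\operatorname{Re}\lambda\ge c>0$.*

*Proof.* Put $M=M_{e_3}$. The matrices $\operatorname{Re}T+M$ and $I+M$ are positive semidefinite. Their kernels are spanned by $\eta=(2,i,0)$ and $\eta'=(1,-i,0)$, whose spins are $4e_3$ and $-2e_3$. Hence a sum (3.1) has nonnegative real part, and the real part vanishes exactly when all the vectors lie in the corresponding kernels. The constraints in (3.1) then assign the weights $5/9$ to $T$ and $4/9$ to $I$. So $\Omega(K)$ meets the imaginary axis precisely at $5i$.

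Suppose that $(\hat B_{\varepsilon_m}-5i)E_m\to0$ for some $K$-bodies $\varepsilon_m$ and unit fields $E_m\in\mathcal E$. Let $\chi_m$ be the indicator of $\{\varepsilon_m=T\}$, and put $H_m=\operatorname{Re}\varepsilon_m+M\ge0$. Since $PM=0$ on $\mathcal E$,

(7.1) $$P\big[H_mE_m+i(9\chi_m-5)E_m\big]\to0 .$$

Taking the real part of the inner product with $E_m$, we get $\int(H_mE_m,E_m)\,dx\to0$. Thus the distance from $E_m(x)$ to $\ker H_m(x)$ tends to zero in $L_2$. The constant matrix

$$N=\begin{pmatrix}1&-6i&0\\3i&-2&0\\0&0&0\end{pmatrix}$$

satisfies $N\eta=4\eta$ and $N\eta'=-5\eta'$. Therefore $H_mE_m$, $e_3\cdot E_m$, and $(9\chi_m-5-N)E_m$ tend to zero in $L_2$. By (7.1), $PNE_m\to0$.

The Fourier transform of $E_m$ is parallel to the wave vector. By the Plancherel theorem,

$$\|e_3\cdot E_m\|^2+\|PNE_m\|^2\ge\min_{n\in\mathbb R^3,\ |n|=1}\left(n_3^2+|n_1^2-3in_1n_2-2n_2^2|^2\right)>0,$$

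which is a contradiction.

Consequently, $\hat B_\varepsilon-\lambda$ is bounded below, uniformly in $\varepsilon$, for $\lambda$ in some disk centered at $5i$. Its index is constant in this disk. The index is zero at the points outside $\Omega(K)$, so the operator is invertible throughout the disk. On the compact remainder of $\Omega(K)$ the real part is positive. Lemma 2.1 finishes the proof. ∎

**8. Discussion and conclusions.** For any compact set of materials containing the background, $\Omega(K)$ is the smallest closed shape-independent enclosure of the numerical range of the static operator on potential fields. The reason is geometric: the polarization planes of two fields in three-dimensional space always share a line, and this allows their spins to be added by lamination.

For lossless, reciprocal, and freely rotated materials, $\Omega(K)$ is also exactly the union of the static spectra. For materials magnetized along a common axis, it is the convex envelope of this union. For general lossy nonreciprocal materials of fixed orientation, we have not determined the union of the spectra. Proposition 7.2 shows that the numerical range does not describe it.

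The body $\varepsilon_*$ contains infinitely many inclusions with fine structure, and a particular regular scatterer may have a much smaller spectrum. For the three classes of Theorem 5.1, however, any improvement on the static iteration parameters computed from $\Omega(K)$ must use information about the geometry of the scatterer.
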